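\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\eps}{\varepsilon}

\title[Wireless links that share a clock modulo $q$]{Nearly Tight Throughput Bounds for Uniform-Power Wireless Links that Share a Clock Modulo $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much traffic wireless links can carry in the physical (SINR) model when they exchange no messages and agree on the time only modulo $q$. For uniform power, general metrics, link lengths in $[1,\Delta]$ and $q\le\log\Delta$, the best worst-case efficiency ratio is $\Delta^{-2\alpha/(q(q+1))}$ up to a factor polylogarithmic in $\Delta$, where $\alpha$ is the path-loss exponent. The impossibility result holds even if the links know the whole network. The matching algorithm uses unique identifiers and acknowledgements but no topological information; its expected queues are bounded, though the bound is huge. Algorithms that ignore acknowledgements cannot beat $\Delta^{-\alpha/q}$ by more than a logarithmic factor. We also determine the exponent in Euclidean spaces of dimension below $\alpha$. With no common clock, uniform power and general metrics, we show that the algorithm Reflect of \'Asgeirsson, Halld\'orsson and Mitra is optimal up to a constant factor.
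\end{abstract}

\maketitle

\section{Introduction}

Wireless links that share a channel must take turns, and often they must do so without any means of coordination. When packets arrive at random, the basic requirement is \emph{stability}: the expected queue at every sender should stay bounded. Tassiulas and Ephremides \cite{TE92} identified the arrival rates that a central scheduler can stabilize. A distributed algorithm is judged by its \emph{efficiency ratio}, the factor by which those rates must be scaled down before it is sure to stabilize them. We work in the physical (SINR) model, in which signals decay as distance to the power $-\alpha$ and interference adds up.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} showed that the efficiency ratio need not depend on the number of links, even if the links know nothing about one another. In their algorithm \alg{Reflect}, each link transmits with probability proportional to its arrival rate. It needs no common clock and has efficiency $\Omega(\Delta^{-\alpha})$, where $\Delta$ is the ratio of the largest to the smallest link length. They also showed that \emph{link partitioning}, which gives each length class its own slots, raises the efficiency to $\Omega(1/\log\Delta)$. For this the links must agree on the slot number modulo about $\log\Delta$.

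These two results are the ends of a tradeoff. Suppose that the links agree on the slot number modulo $q$. Partitioning them into $q$ length classes gives efficiency $\Omega(\Delta^{-\alpha/q}/q)$, by the same argument. How far can this be improved?

In this paper we answer the question for uniform power, up to logarithmic factors. For $q=1$, \alg{Reflect} is optimal in general metrics. For larger $q$ the natural guess is wrong: the exponent is not $\alpha/q$, but
\[
\frac{\alpha}{1+2+\dots+q}\ .
\]
Thus agreement on the parity of the slot allows efficiency about $\Delta^{-\alpha/3}$, where link partitioning gives $\Delta^{-\alpha/2}$. In $\R^D$ with $D<\alpha$, the denominator becomes $q\alpha/D+q(q-1)/2$.

The triangular number has a simple source. A long link is starved when many short links near it transmit at unrelated times. But a link that suffers from many others can also read their clocks from the pattern of its own failures. Two links that suffer from the same crowd can therefore synchronize without ever hearing each other. A hard network must keep its crowds out of one another's hearing, and this takes more room as the crowds grow. We construct such a network, and then give an algorithm which shows that no network is substantially harder. The algorithm serves to locate the limit. It converges far too slowly for practical use.

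Section \ref{sec:results} outlines the algorithm and states the results. Section \ref{sec:model} defines the model, and Section \ref{sec:related} discusses earlier work. The impossibility results are proved in Section \ref{sec:lower}, and the algorithm is analyzed in Section \ref{sec:upper}.

\section{Algorithm and Results}
\label{sec:results}

A network is a finite set $L$ of links. Link $u$ has a sender $s_u$, a receiver $r_u$, a length $\ell_u\in[1,\Delta]$ and an arrival rate $m_u$. We assume $\Delta\ge2$, and $\log$ is to base $2$. We treat two settings together:
\[
\text{general metric spaces, with }\omega=1;\qquad\qquad \R^D\text{ with }D<\alpha,\text{ and }\omega=\alpha/D .
\]
Put
\[
E_j=j\omega+\frac{j(j-1)}2,\qquad B=\Delta^{\alpha/E_q},\qquad K=\lfloor\log\Delta\rfloor+1 .
\]
A link is in \emph{class} $i\in\{0,\dots,K-1\}$ if its length lies in $[2^i,2^{i+1})$.

Time is divided into \emph{rounds} of $q$ slots, numbered $0,\dots,q-1$. The links agree on where rounds begin, but each wakes up in an arbitrary round. The \emph{counter} $n_u$ of link $u$ is the number of rounds since it woke up.

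In our algorithm, each link $w$ derives from its identifier a prime $p_w$ and two sparse sets $\On_w,\Off_w$ of residues modulo $M_w=p_w^K$. Let $X_{w,i}\in[0,1)$ be digit number $i$ of $n_w$ in base $p_w$, divided by $p_w$. For a small constant $\kappa\in(0,1)$, set
\begin{equation}
\eps=\frac{\kappa}{BK^2},\qquad \gamma=\frac{\kappa\eps}{16q}\ .
\label{eq:params}
\end{equation}

\begin{algorithm}
\caption{Echo (one round at link $u$, of class $i$)}
\begin{algorithmic}[1]
\IF{$n_u \bmod M_u\in\On_u$}
  \STATE Send a dummy packet in slot $0$ and record whether it succeeded
\ELSIF{$n_u \bmod M_u\notin\Off_u$}
  \STATE From the record, guess which sets of links block $u$, and their counters (Sec.~\ref{sec:learn})
  \STATE From the guess, compute a number $\hat h_u\ge1$ and a distribution $\mu_u$ on links (Sec.~\ref{sec:follow})
  \STATE Let $j_u$ be the largest $j\le q-1$ with $\hat h_u\ge B^j$ and $\ell_u^\alpha\ge B^{E_j}$
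  \IF{$X_{w,i}<\eps\,\mu_u(w)$ for some $w$ in the support of $\mu_u$}
    \STATE Transmit in slot $j_u$ with probability $\kappa m_u/\gamma$ (a dummy packet if the queue is empty)
  \ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

Throughout, hidden constants depend only on $\alpha$, the SINR threshold $\beta$ and the dimension $D$. The kinds of algorithm named below are defined in Section \ref{sec:model}. Briefly, an \emph{informed} algorithm knows the network and the rates but not the wake-up times.

\begin{theorem}
\label{th:main}
Consider uniform power in either setting, with rounds of $q\ge1$ slots.
\begin{enumerate}
\item[(a)] Every algorithm, even an informed one, has efficiency ratio $O(\Delta^{-\alpha/E_q}\log\Delta)$.
\item[(b)] \alg{Echo}, which is fully distributed and uses unique identifiers, has efficiency ratio $\Omega\big(\Delta^{-\alpha/E_q}/(q\log^2\Delta)\big)$.
\end{enumerate}
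\end{theorem}

The gain over link partitioning requires feedback.

\begin{theorem}
\label{th:free}
Under the conditions of Theorem \ref{th:main}, every feedback-free algorithm, even an informed one, has efficiency ratio $O(\Delta^{-\alpha/(q\omega)}\log\Delta)$.
\end{theorem}

Without a common clock, we can remove the logarithm in general metrics and allow other powers.

\begin{theorem}
\label{th:one}
Let $q=1$. Let links of length $\ell$ use power $P(\ell)$, where $P$ is length-monotone and sublinear, and put $\sigma=\Delta^\alpha P(1)/P(\Delta)$. In general metrics every algorithm, even an informed one, has efficiency ratio at most $2^{-\alpha}/\sigma$.
\end{theorem}

For uniform power this bound is $(2\Delta)^{-\alpha}$, which matches the guarantee for \alg{Reflect} in \cite{AHM} up to a constant factor.

\section{Some Preliminaries}
\label{sec:model}

Write $d_{uv}=d(s_u,r_v)$. When the links of a set $S$ transmit with powers $P_u$, a link $v\in S$ succeeds if and only if
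\[
P_v/\ell_v^\alpha\ \ge\ \beta\Big(N+\sum_{u\in S\setminus\{v\}}P_u/d_{uv}^\alpha\Big),
\]
where $\alpha>0$, $\beta\ge1$, and $N\ge0$ is the noise. The set is \emph{feasible} if all its links succeed. A power function $P$ is \emph{length-monotone} if it is non-decreasing, and \emph{sublinear} if $P(\ell)/\ell^\alpha$ is non-increasing. Outside Section \ref{sec:one}, all powers equal $1$. We keep the noise margin assumed in \cite{AHM}.

\begin{assumption}
For every link $v$, the number $c_v=\beta/(1-\beta N\ell_v^\alpha/P_v)$ lies in $[\beta,2\beta]$.
\end{assumption}

\begin{defn}
Under uniform power, the \emph{affectance} of $u$ on $v\ne u$ is $a_u(v)=\min\{2,\,c_v(\ell_v/d_{uv})^\alpha\}$. Let $a_v(v)=0$ and $a_S(v)=\sum_{u\in S}a_u(v)$. A set $S\subseteq L\setminus\{v\}$ \emph{blocks} $v$ if $a_S(v)>1$. Link $u$ is \emph{audible} to $v$ if adding $u$ to some set that does not block $v$ gives a set that does.
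\end{defn}

We truncate at $2$ so that a transmission fails exactly when the other transmitting links block it. Let $H_v$ be the set of links audible to $v$. Removing inaudible links one at a time shows that $S$ blocks $v$ if and only if $S\cap H_v$ does.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. For a set $S$ of links, a point $x$ and $r>0$, let
\[
\Phi_S(x,r)=\sum_{u\in S}\big(r+d(x,s_u)\big)^{-\alpha}.
\]
As $r$ grows, $\Phi_S(x,r)$ does not increase and $r^\alpha\Phi_S(x,r)$ does not decrease. Also,
\begin{equation}
\Phi_S(x,r)\le2^\alpha\Phi_S(y,r)\qquad\text{if }d(x,y)\le r .
\label{eq:move}
\end{equation}
Since $|d_{uv}-d(s_u,s_v)|\le\ell_v$, we have for $u\ne v$
\begin{equation}
a_u(v)\asymp\Big(\frac{\ell_v}{\ell_v+d(s_u,s_v)}\Big)^{\alpha},
\qquad\text{and so}\qquad
a_S(v)\lesssim\ell_v^\alpha\Phi_S(s_v,\ell_v)\lesssim1+a_S(v).
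\label{eq:smooth}
\end{equation}
The \emph{crowding} of $v$ is $h_v=\ell_v^\alpha\Phi_L(s_v,\ell_v)$. It satisfies $h_v\ge1$ and $h_v\asymp1+a_L(v)$.

\smallskip
\emph{Traffic and algorithms.}
Packets arrive at a link from the moment it wakes up. Arrivals are independent across links and i.i.d.\ across slots, with finite variance. Our impossibility results use only Bernoulli arrivals and $N=0$. The \emph{throughput region} $\Lambda$ is the convex hull of the characteristic vectors of the feasible sets. Subsets of feasible sets are feasible. Hence, if the rate vector lies in $\gamma\Lambda$, then for every $U\subseteq L$ and every link $v$,
\begin{equation}
\sum_{u\in U}m_ua_u(v)\le\gamma\,a^*_U(v),\qquad\text{where }a^*_U(v)=\max\{a_S(v):S\subseteq U\text{ feasible}\}.
\label{eq:load}
\end{equation}

\begin{defn}
In a \emph{fully distributed} algorithm, a link knows its length, its rate, its identifier (a unique positive integer), the setting, and $\alpha,\beta,q,\Delta$. It sees its own arrivals and counter, has private random bits, and may send dummy packets. After each of its transmissions it learns whether that transmission succeeded. It observes nothing else. In an \emph{informed} algorithm, every link is also given the whole network and all rates. An algorithm is \emph{feedback-free} if the slots in which a link transmits do not depend on the outcomes of its earlier transmissions.
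\end{defn}

\alg{Reflect} and link partitioning become feedback-free if empty queues send dummy packets, and this does not affect their analysis.

\begin{defn}
An execution is \emph{stable} if $\sup_t\Ex\,Q_v(t)<\infty$ for every link $v$, where $Q_v(t)$ is its queue length at time $t$. The \emph{efficiency ratio} of an algorithm is the supremum of those $\eta\in[0,1]$ for which it is stable on all networks of the setting, with all rate vectors in $\eta\Lambda$, all identifiers and all wake-up rounds.
\end{defn}

\section{Related work}
\label{sec:related}

The closest impossibility result is due to Kesselheim \cite[Thm.~20]{Kess}. With only local clocks and uniform power, he bounds the efficiency of acknowledgement-based protocols on $n$ links by $2\ln n/n$. His network has one long link and many short ones, which the long link cannot influence. Our construction for Theorem \ref{th:main} iterates that gadget, and Theorem \ref{th:one} uses a version of it in which the short links matter only in bulk. Independent random offsets go back to Massey and Mathys \cite{MM}. We know of no earlier impossibility result for a clock modulo $q\ge2$ in the SINR model.

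With a full common clock, efficiency $\Omega(1/\log^2n)$ is known \cite{Kess,AHM2}; the algorithm of \cite{AHM2} uses carrier sensing. Chaporkar and Proutiere \cite{CP} approach efficiency $1$ without messages. They assume common frames, interference measurements, and that every proper subset of the links is heard by some link outside it. Our hard networks violate the last assumption. For recent work on the value of a global clock on a single collision channel, see \cite{Cai}.

\alg{Echo} borrows several ideas. Periodic sequences that reveal the identities and offsets of users on a collision channel are studied in \cite{ZSWS}, and sequences based on the Chinese remainder theorem in \cite{SW}. Our learning rule is Gold's identification by enumeration \cite{Gold}. Making similar choices from shared random labels is the idea of min-wise hashing \cite{Broder}. Lemma \ref{lem:max} is a form of a standard bound \cite{KV,AHM}, and Lemma \ref{lem:dom} uses the ``3G inequality'' of potential theory.

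\section{Proof of Instability}
\label{sec:lower}

Our links form a complete $b$-ary tree of height $q$, with the leaves at level $0$. Let $L_v$ consist of $v$ and all links below it. We want two properties for every link $v$:
\begin{enumerate}
\item[(T1)] each single link of $L_v\setminus\{v\}$ blocks $v$;
\item[(T2)] the set $L\setminus L_v$ does not block $v$.
\end{enumerate}

\begin{lemma}
\label{lem:tree}
In either setting there is a constant $C$ such that, for all $b\ge2$, some network with lengths in $[1,C^qb^{E_q/\alpha}]$ satisfies (T1) and (T2).
\end{lemma}

\begin{proof}
Let $C\ge4$. Links of level $k$ have length $\lambda_k$, where
\[
\lambda_0=1,\qquad\lambda_k=C\,b^{(\omega+k-1)/\alpha}\,\lambda_{k-1}.
\]
Thus $\lambda_q=C^qb^{E_q/\alpha}$. Let $z$ be a link of level $k$.

In general metrics we use a weighted tree. The receiver $r_z$ is joined to $s_z$ by a pendant edge of length $\lambda_k$, and to the receiver of each child by an edge of length $\lambda_k/4$.

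In $\R^D$ we put $s_z$ anywhere at distance $\lambda_k$ from $r_z$. The receivers of the children occupy $b$ points, all within $\lambda_k/4$ of $r_z$, of a cubic grid with spacing
\[
g_k=\frac{\lambda_k}{4\sqrt D\,b^{1/D}}=\frac{C}{4\sqrt D}\,b^{(k-1)/\alpha}\lambda_{k-1}.
\]
Here we take $C\ge16\sqrt D$, so that $g_k\ge4\lambda_{k-1}$.

By induction, in both cases all nodes of $L_z\setminus\{z\}$ lie within $\lambda_k/4+\lambda_{k-1}\le\lambda_k/2$ of $r_z$, and all nodes of $L_z$ lie within $\lambda_k$ of $r_z$. This gives (T1).

For (T2), let $v$ have level $j$. For $k>j$, let $S_k$ be the set of links whose lowest common ancestor with $v$ has level $k$. These sets partition $L\setminus L_v$. In the tree metric, $S_k$ has at most $2b^k$ senders, each at distance at least $\lambda_k/4$ from $r_v$. So
\[
a_{S_k}(v)\lesssim b^k(\lambda_j/\lambda_k)^\alpha=C^{-\alpha}(\lambda_j/\lambda_{k-1})^\alpha\le C^{-\alpha(k-j)}.
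\]
In $\R^D$, the sender of the ancestor is at distance at least $\lambda_k/2$ from $r_v$. The rest of $S_k$ consists of subtrees with at most $2b^{k-1}$ links each, at distinct grid offsets $y\in\Z^D\setminus\{0\}$ from the subtree containing $v$. Their senders are at distance at least $g_k|y|-2\lambda_{k-1}\ge g_k|y|/2$ from $r_v$. Since $\sum_y|y|^{-\alpha}$ converges for $\alpha>D$,
\[
a_{S_k}(v)\lesssim(\lambda_j/\lambda_k)^\alpha+b^{k-1}(\lambda_j/g_k)^\alpha\lesssim C^{-\alpha(k-j)}.
\]
The hidden constants do not depend on $C$. For large $C$ the sum over $k$ is therefore at most $1$.
\end{proof}

The key point is that each level of the tree uses up one slot of the round. Call an algorithm \emph{autonomous} on the tree if, for every $v$, the transmissions of $L_v$ are determined by the wake-up rounds, arrivals and random bits of $L_v$.

\begin{lemma}
\label{lem:count}
Let $b\ge9$, let (T1) hold, and give every link Bernoulli arrivals of rate $m=4(\ln b)/b$. Then every autonomous algorithm is unstable for some choice of wake-up rounds.
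\end{lemma}

\begin{proof}
Suppose that the algorithm is stable for all wake-up rounds. Say that a set of links \emph{occupies} a slot if one of them transmits in it. We prove the following claim by induction on the level $j$ of $v$.

\smallskip
\emph{There is a finitely supported distribution of wake-up rounds for $L_v$ under which, in every sufficiently late round, $L_v$ occupies at least $j+qm/2$ slots in expectation.}
\smallskip

\noindent For $j=q$ this is a contradiction, as a round has only $q$ slots.

Wake $v$ in round $0$, and wake the subtrees of its children independently according to their distributions. We first show that in every late round,
\begin{equation}
\Ex(\text{number of slots occupied by }L_v\setminus\{v\})\ \ge\ j-qm/4 .
\label{eq:below}
\end{equation}
This is trivial for $j=0$. For $j\ge1$, fix the round, and let $x_c$ be the probability that the subtree of a child occupies slot $c$, averaged over the $b$ children. Then $x_c\le1$, and by induction $\sum_cx_c\ge j-1+qm/2$. Hence at least $j$ slots have $x_c\ge m/2$. By autonomy the $b$ subtrees are independent. Each of these $j$ slots is thus left unoccupied with probability at most $e^{-bm/2}=b^{-2}\le m/4$. This proves (\ref{eq:below}).

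Wake the links outside $L_v$ in round $0$. Only finitely many wake-up vectors occur, so stability bounds $\Ex\,Q_v(t)$ by some finite $\bar Q$ for all $t$. Fix a positive integer $W\ge4\bar Q/(qm)$. In any $W$ consecutive rounds, $v$ delivers in expectation at least $qmW-\bar Q\ge3qmW/4$ packets. By (T1), it does so in slots not occupied by $L_v\setminus\{v\}$. Adding (\ref{eq:below}), we find that $L_v$ occupies in expectation at least $(j+qm/2)W$ slots in any $W$ consecutive late rounds.

Finally, delay all of $L_v$ by one common number of rounds, chosen uniformly from $\{0,\dots,W-1\}$. By autonomy this just delays its transmissions. The expectation for one late round becomes an average over $W$ consecutive late rounds, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Let $b=\lfloor C^{-\alpha}B\rfloor$. If $b<9$, then $B=O(1)$ and there is nothing to prove. Otherwise take the network of Lemma \ref{lem:tree}. As $E_q\ge q$, its lengths are at most $C^{q-E_q}\Delta\le\Delta$.

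By (T1) and (T2), a transmission succeeds exactly when no link below it transmits. The feedback received within $L_v$ is thus determined by the transmissions of $L_v$. By induction on time, every algorithm is autonomous. By (T2) each of the $q+1$ levels is feasible, so the rate vector of Lemma \ref{lem:count} lies in $(q+1)m\Lambda$. The efficiency ratio is therefore at most $4(q+1)(\ln b)/b$. This is $O(B^{-1}\log\Delta)$, because $q\ln b\le\alpha\ln\Delta$.
\end{proof}

\subsection{Algorithms without feedback}

\begin{proof}[Proof of Theorem \ref{th:free}]
A feedback-free algorithm is autonomous on every tree. So we need only (T1) and the feasibility of each level. Repeat the construction of Lemma \ref{lem:tree} with $\lambda_k=Cb^{\omega/\alpha}\lambda_{k-1}$, so that $g_k=C\lambda_{k-1}/(4\sqrt D)$. Property (T1) holds as before.

To bound the affectance on a link of level $j$ from its own level, replace the counts $2b^k$ and $2b^{k-1}$ by $b^{k-j}$ and $b^{k-1-j}$. In both settings the contribution of $S_k$ becomes
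\[
O\big(C^{-\alpha}\,b^{k-1-j}(\lambda_j/\lambda_{k-1})^\alpha\big)=O\big(C^{-\alpha(k-j)}\big),
\]
since $\omega\ge1$. Each level is thus feasible for large $C$. Now $\lambda_q=C^qb^{q\omega/\alpha}$, and we finish as above with $q\omega$ in place of $E_q$.
\end{proof}

\subsection{No common clock}
\label{sec:one}

\begin{proof}[Proof of Theorem \ref{th:one}]
Let $2^{-\alpha}/\sigma<\eta\le1$, and choose $\delta>0$ with $(1-\delta)^3\,2^\alpha\sigma\eta>1$. Take a star metric whose center is the receiver of a link $v$ of length $\Delta$. Add $k=\lfloor(1-\delta)(2R)^\alpha/\beta\rfloor$ links of length $1$, each on a ray of its own, with the sender at distance $R$ and the receiver at distance $R+1$ from the center. For large $R$,
\[
\frac{\beta k}{(2R)^\alpha}+\frac{\beta P(\Delta)}{P(1)R^\alpha}\le1,
\]
so the short links never fail. Link $v$ fails whenever more than $R^\alpha/(\beta\sigma)$ of them transmit. Give the short links rate $(1-\delta)\eta$ and $v$ rate $\delta\eta$. This vector lies in $\eta\Lambda$.

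Suppose that the algorithm is always stable. As in Lemma \ref{lem:count}, give each short link an independent delay, uniform on a long enough interval. In every late slot the short links then transmit independently, each with probability at least $(1-\delta)^2\eta$. Their number, multiplied by $\beta\sigma/R^\alpha$, has mean at least $(1-\delta)^32^\alpha\sigma\eta-o(1)$ and variance at most $k(\beta\sigma/R^\alpha)^2=o(1)$, as $R\to\infty$. These estimates do not depend on the algorithm. By Chebyshev's inequality we may fix $R$ so that $v$ succeeds with probability below $\delta\eta/2$ in every late slot. Its expected queue is then unbounded for one of the finitely many wake-up vectors, a contradiction.
\end{proof}

\section{Proof of Stability}
\label{sec:upper}

We now complete the description of \alg{Echo} and prove Theorem \ref{th:main}(b). We identify each link with its identifier.

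\subsection{Learning from failures}
\label{sec:learn}

\begin{observation}
For every $\xi\in(0,1)$ and all large $M$, there are disjoint sets $\On,\Off\subseteq\Z_M$ of total size at most $\xi M$ such that
\begin{equation}
\On-\On=\Off-\Off=\Z_M,\qquad\On-\Off=\Z_M\setminus\{0\}.
\label{eq:diff}
\end{equation}
\end{observation}

\begin{proof}
Independently put each residue in $\On$ with probability $\xi/3$, in $\Off$ with probability $\xi/3$, and otherwise in neither. Each nonzero difference is realized by at least $M/3$ disjoint pairs. So (\ref{eq:diff}) fails with probability at most $3M(1-\xi^2/9)^{M/3}=o(1)$. The size bound also holds with probability $1-o(1)$.
\end{proof}

Let $\zeta=\eps B^{-q}/8$. For $w=1,2,\dots$, fix distinct primes $p_w\ge2^w/\zeta$, large enough that such sets $\On_w,\Off_w$ exist for $M=M_w=p_w^K$ and $\xi=2^{-w}\zeta$. These choices are part of the algorithm. A \emph{pilot round} is one in which some link $w$ has its counter in $\On_w\cup\Off_w$. At most a $\zeta$ fraction of the rounds are pilot rounds, and $\sum_w1/p_w\le\zeta$.

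A \emph{guess} of link $u$ consists of
\begin{itemize}
\item a starting value $n_0$ for its own counter;
\item a finite set $W$ of identifiers other than $u$;
\item a family $\mathcal F$, consisting of the subsets of $W$ of weight above $1$ for some weights in $[0,2]$;
\item an offset $o_w\in\Z_{M_w}$ for each $w\in W$, asserting that $n_w\equiv n_u+o_w$.
\end{itemize}
For a value $n$ of $n_u$, let
\[
I(n)=\{w\in W:n+o_w\in\On_w\},\qquad J(n)=\{w\in W:n+o_w\notin\Off_w\}.
\]
The guess is \emph{refuted} if, at some $n\ge n_0$ with $n\bmod M_u\in\On_u$, link $u$ succeeded although $I(n)\in\mathcal F$, or failed although $J(n)\notin\mathcal F$. There are countably many guesses. The link uses the first unrefuted one in a fixed enumeration.

A guess is \emph{correct} if it meets two conditions. First, for every finite set $A$ of identifiers other than $u$, we have $A\cap W\in\mathcal F$ if and only if $A\cap L$ blocks $u$. In this case $H_u$ is the set of members of $W$ on which $\mathcal F$ depends. Second, $o_w$ is the true offset for every $w\in H_u$.

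\begin{lemma}
\label{lem:learn}
There is a round $t_0$, not depending on the arrivals or random bits, after which every link always uses a correct guess.
\end{lemma}

\begin{proof}
Fix $u$. Take $W=L\setminus\{u\}$, the true blocking sets, the true offsets, and a value $n_0$ at which all links are awake. The other links transmitting in slot $0$ include $I(n)$ and are included in $J(n)$, so this guess is never refuted. Only finitely many guesses precede it. It suffices to show that each incorrect guess is refuted by some fixed round.

Suppose the first condition fails for a set $A$. The moduli $M_w$ are pairwise coprime. By (\ref{eq:diff}) and the Chinese remainder theorem, there are arbitrarily large $n$ with $n\bmod M_u\in\On_u$ and the following property. For every $w\in(W\cup L)\setminus\{u\}$, the asserted counter (if $w\in W$) and the true counter (if $w\in L$) lie in $\On_w$ when $w\in A$, and in $\Off_w$ otherwise. In such a round the other transmitting links are exactly $A\cap L$, and $I(n)=J(n)=A\cap W$. The guess is refuted.

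Suppose the first condition holds, but $o_z$ is wrong for some $z\in H_u$. Choose $A\subseteq L\setminus\{u,z\}$ such that $A\cup\{z\}$ blocks $u$ and $A$ does not. Choose $n$ as before, except that the true counter of $z$ lies in $\Off_z$ and its asserted counter in $\On_z$. This is possible by (\ref{eq:diff}). Then $u$ succeeds although $I(n)\in\mathcal F$.
\end{proof}

\subsection{Choosing which clocks to follow}
\label{sec:follow}

Link $u$ now knows its blocking sets, but these do not determine the affectances. By a fixed rule depending only on $H_u$ and its blocking subsets, it picks weights $\hat a:H_u\to[0,2]$ such that $A\subseteq H_u$ blocks $u$ if and only if $\hat a(A)>1$. Such weights exist, since the true ones qualify. It sets $\hat h_u=1+\hat a(H_u)$.

If $\hat a(H_u)<4$, then $\mu_u$ is the point mass on $u$ itself. Otherwise, sort $H_u$ by increasing weight, and let $T$ be the shortest prefix with $\hat a(T)>1$. Then $\hat a(T)\le3$. So there is $\theta\in(0,2]$ for which
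\[
\mu_u(w)=\min\{\hat a(w),\theta\}\qquad(w\in H_u\setminus T)
\]
is a probability distribution. Before round $t_0$, the link applies the same rules to its current guess.

The next lemma says that $\mu_u$ follows the true geometry, whichever weights were picked.

\begin{lemma}
\label{lem:mu}
For a correct guess, $\hat h_u\asymp h_u$. Moreover, there are a radius $R_u\ge\ell_u$ and a set of \emph{exceptional} links, of total $\mu_u$-measure $O(1/h_u)$, such that
\begin{enumerate}
\item[(i)] $\Phi_L(s_u,R_u)\lesssim\ell_u^{-\alpha}$;
\item[(ii)] $\mu_u(w)\lesssim\ell_u^\alpha\,(R_u+d(s_u,s_w))^{-\alpha}$ for every link $w$ that is not exceptional.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a(w)=a_w(u)$, and extend $\hat a$ by zero to $L\setminus\{u\}$. Both functions take values in $[0,2]$ and define the same blocking sets. Split any set $A$ into singletons, and merge two parts as long as their combined $\hat a$-weight is at most $1$. At most $2\hat a(A)+1$ parts remain. Each is a singleton or does not block $u$, so it has $a$-weight at most $2$. Hence
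\begin{equation}
a(A)\le4\hat a(A)+2,\qquad\text{and symmetrically}\qquad\hat a(A)\le4a(A)+2 .
\label{eq:compare}
\end{equation}
This gives $\hat h_u\asymp h_u$. If $\hat a(H_u)<4$, then $h_u=O(1)$, and the lemma holds with $R_u=\ell_u$ and no exceptional links. Assume from now on that $\hat a(H_u)\ge4$.

We claim that every set $O$ of four links in $H_u\setminus T$ has $a(O)>\hat a(O)/8$. Let $y=\hat a(O)$, and let $e$ be the largest weight in $T$. Then $4e\le y\le8$. If $y>1$, then $O$ blocks $u$, and $a(O)>1\ge y/8$.

Suppose $y\le1$. Let $A$ be $T$ without its last element, so that $1-e<\hat a(A)\le1$ and $a(A)\le1$. Cut $A$ greedily into $k$ parts of $\hat a$-weight at most $y-e$. All parts but the last weigh more than $y-2e\ge y/2$, so $k\le3/y$. Some part $Z$ has $a(Z)\ge a(A)/k$. The set $(A\setminus Z)\cup O$ has $\hat a$-weight above $(1-e)-(y-e)+y=1$, so it blocks $u$. Therefore
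\[
a(O)>1-a(A)+a(Z)\ge1-a(A)\,(1-1/k)\ge1/k\ge y/3,
\]
and the claim follows.

Call $w\in H_u\setminus T$ exceptional if $\hat a(w)\ge8a(w)$. By the claim there are at most three such links, and their total measure is at most $3\theta$. Since $\min\{\hat a(w),\theta\}\ge\theta\hat a(w)/2$, we have $\theta\le2/\hat a(H_u\setminus T)\lesssim1/h_u$, as required.

Let $R_u=\ell_u(2/\theta)^{1/\alpha}$. By (\ref{eq:smooth}), for $w\ne u$,
\[
\min\{a(w),\theta\}\asymp\ell_u^\alpha\,(R_u+d(s_u,s_w))^{-\alpha}.
\]
Links that are not exceptional have $\mu_u(w)\le8\min\{a(w),\theta\}$, which proves (ii).

For (i), note that $\sum_w\min\{\hat a(w),\theta\}\le\hat a(T)+1\le4$. So at most $4/\theta$ links have $\hat a(w)\ge\theta$. The others have total $\hat a$-weight at most $4$, and thus total $a$-weight at most $18$ by (\ref{eq:compare}). Hence $\sum_{w\ne u}\min\{a(w),\theta\}\le22$. The link $u$ itself adds at most $1$ to $\ell_u^\alpha\Phi_L(s_u,R_u)$.
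\end{proof}

\subsection{Bounding the interference}

We begin with two geometric facts.

\begin{lemma}
\label{lem:max}
If $S$ is feasible and all its links have length at least $\ell$, then $\Phi_S(x,\ell)\lesssim\ell^{-\alpha}$ for every point $x$.
\end{lemma}

\begin{proof}
Let $w\in S$ have the sender nearest to $x$. Then $d(s_w,s_u)\le2d(x,s_u)$ for all $u\in S$. So
\[
\ell^\alpha\Phi_S(x,\ell)\le2^\alpha\ell^\alpha\Phi_S(s_w,\ell)\le2^\alpha\ell_w^\alpha\Phi_S(s_w,\ell_w)\lesssim1+a_S(w)\le2 .\qedhere
\]
\end{proof}

The second fact is that a feasible set of crowded links makes up only a small share of the network, from whatever point it is seen.

\begin{lemma}
\label{lem:dom}
Let $S$ be feasible with lengths in $[\ell,2\ell]$, and let $h_u\ge h$ for all $u\in S$. Then $h\,\Phi_S(x,r)\lesssim\Phi_L(x,r)$ for every point $x$ and every $r\ge\ell$.
\end{lemma}

\begin{proof}
Put $f_u=r+d(x,s_u)$ and $g_{uw}=\ell+d(s_u,s_w)$. Since $f_u+g_{uw}\ge f_w$, one of the two terms is at least $f_w/2$. Hence $f_u^{-\alpha}g_{uw}^{-\alpha}\le2^\alpha f_w^{-\alpha}(f_u^{-\alpha}+g_{uw}^{-\alpha})$. Also $h\le(2\ell)^\alpha\sum_{w\in L}g_{uw}^{-\alpha}$ for $u\in S$. Therefore
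\[
h\,\Phi_S(x,r)\le(2\ell)^\alpha\sum_{w\in L}\sum_{u\in S}f_u^{-\alpha}g_{uw}^{-\alpha}
\le(4\ell)^\alpha\sum_{w\in L}f_w^{-\alpha}\big(\Phi_S(x,r)+\Phi_S(s_w,\ell)\big).
\]
The last bracket is $O(\ell^{-\alpha})$ by Lemma \ref{lem:max}.
\end{proof}

From now on the rate vector lies in $\gamma\Lambda$, with $\gamma$ as in (\ref{eq:params}). No hidden constant below depends on $\kappa$. Let $M=\prod_{w\in L}M_w$, and pick a round uniformly among $M$ consecutive rounds after $t_0$. By the Chinese remainder theorem, the variables $X_{w,i}$ ($w\in L$, $0\le i<K$) are independent, and each is uniform on $\{0,1/p_w,\dots,1-1/p_w\}$. Thus
\[
\min\{y,1\}\le\Pr(X_{w,i}<y)\le y+1/p_w\qquad(y\ge0).
\]

Call a link $u$ of class $i$ \emph{open} if $X_{w,i}<\eps\mu_u(w)$ for some $w$. It is \emph{exceptionally open} if this holds for a link $w$ that is exceptional for $u$, and \emph{regularly open} if it holds for some other $w$. We have
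\begin{equation}
\eps/2\le1-e^{-\eps}\le\Pr(u\text{ is open})\le\eps+\zeta\le2\eps .
\label{eq:open}
\end{equation}
In each round, let every link $u$ toss a coin that shows heads with probability $\kappa m_u/\gamma\le1$. Call $u$ \emph{active} if it is open and its coin shows heads. Outside pilot rounds, the links transmitting in slot $j$ are exactly the active links with $j_u=j$.

Fix a slot $j$ and a class $i$. Put $h=B^j$ and $\ell=2^i$, and let $U$ be the set of links of class $i$ with $j_u=j$. Every $u\in U$ has $h_u\gtrsim h$. Say that $u\in U$ is \emph{near} a point $x$ if $d(x,s_u)\le R_u$, and \emph{far} from $x$ otherwise. The next lemma is the heart of the analysis. The near links are synchronized, however many they are, and the far links are weak.

\begin{lemma}
\label{lem:nearfar}
For every point $x$:
\begin{enumerate}
\item[(a)] the probability that some link of $U$ near $x$ is regularly open is $O(\eps)$;
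\item[(b)] every feasible set $S\subseteq U$ of links far from $x$ has $\Phi_S(x,\ell)\lesssim\ell^{-\alpha}/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z$ be a near link with the smallest radius, and put $R=R_z$. For any near link $u$ and any link $w$, we have $R+d(x,s_w)\le2(R_u+d(s_u,s_w))$. By Lemma \ref{lem:mu}(ii), there is a constant $C'$ such that
\[
\mu_u(w)\le\nu(w):=C'\ell^\alpha(R+d(x,s_w))^{-\alpha}
\]
whenever $w$ is not exceptional for $u$. The function $\nu$ does not depend on $u$. By (\ref{eq:move}) and Lemma \ref{lem:mu}(i),
\[
\sum_w\nu(w)=C'\ell^\alpha\Phi_L(x,R)\lesssim\ell^\alpha\Phi_L(s_z,R_z)\lesssim1 .
\]
If some near link is regularly open, then $X_{w,i}<\eps\nu(w)$ for some $w$. This has probability at most $\eps\sum_w\nu(w)+\zeta=O(\eps)$.

(b) Let $z\in S$ have the sender nearest to $x$, at distance $r>R_z\ge\ell$. Then
\[
\Phi_S(x,\ell)\overset{1}{\lesssim}\Phi_S(x,r)\overset{2}{\lesssim}\frac{\Phi_L(x,r)}h\overset{3}{\lesssim}\frac{\Phi_L(s_z,R_z)}h\overset{4}{\lesssim}\frac{\ell^{-\alpha}}h\ ,
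\]
for the following reasons:
\begin{enumerate}
\item All senders of $S$ are at distance at least $r$ from $x$.
\item Lemma \ref{lem:dom}.
\item Eqn.~(\ref{eq:move}), and $r\ge R_z$.
\item Lemma \ref{lem:mu}(i).\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:class}
Let $v$ be a link with $j_v=j$ and of class greater than $i$. Let $Y_i$ be the affectance on $v$ of the active links of $U$. Then $\Ex\min\{1,Y_i\}\lesssim\eps BK$.
\end{lemma}

\begin{proof}
We may assume that $U\ne\emptyset$. The function $\min\{1,\cdot\}$ is subadditive, so we can bound parts of $Y_i$ separately. By (\ref{eq:open}) and (\ref{eq:load}), for every $U'\subseteq U$,
\begin{equation}
\Ex(\text{affectance on $v$ of the active links of }U')\le2\eps\,a^*_{U'}(v).
\label{eq:mean}
\end{equation}

Suppose first that $\hat h_v<B^{j+1}$. For feasible $S\subseteq U$, Eqn.~(\ref{eq:smooth}) and Lemma \ref{lem:dom} give
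\[
a_S(v)\lesssim\ell_v^\alpha\Phi_S(s_v,\ell_v)\lesssim h_v/h\lesssim B,
\]
and (\ref{eq:mean}) finishes the proof.

Otherwise $\ell_v^\alpha\le B^{E_{j+1}}$. This follows from the choice of $j_v$ if $j<q-1$, and from $\ell_v\le\Delta$ if $j=q-1$. The links of $U$ show that $(2\ell)^\alpha\ge B^{E_j}$. As $E_{j+1}-E_j=\omega+j$, we obtain
\begin{equation}
(\ell_v/\ell)^\alpha\lesssim hB^\omega .
\label{eq:ratio}
\end{equation}
A link of $U$ is exceptionally open with probability at most $O(\eps/h)+\zeta=O(\eps/h)$. By (\ref{eq:load}),
\begin{equation}
\Ex(\text{affectance on $v$ of the active, exceptionally open links of }U)\lesssim\eps\,a^*_U(v)/h .
\label{eq:exc}
\end{equation}

\emph{General metrics.} Here $\omega=1$. By (\ref{eq:smooth}), $a_S(v)\lesssim\ell_v^\alpha\Phi_S(s_v,\ell)$ for all $S\subseteq U$. Lemma \ref{lem:max} and (\ref{eq:ratio}) give $a^*_U(v)\lesssim hB$, so (\ref{eq:exc}) is $O(\eps B)$. For the regularly open links, apply Lemma \ref{lem:nearfar} with $x=s_v$. The near links contribute $O(\eps)$ to $\Ex\min\{1,Y_i\}$, by part (a). A feasible set of far links has affectance $O((\ell_v/\ell)^\alpha/h)=O(B)$, by part (b). So the far links contribute $O(\eps B)$, by (\ref{eq:mean}).

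\emph{Euclidean space.} For $k\ge0$, let $\rho_k=2^k\ell_v$ and
\[
U_k=\{u\in U:\rho_k\le\ell_v+d(s_v,s_u)<2\rho_k\}.
\]
Each link of $U_k$ has affectance $O(2^{-k\alpha})$ on $v$. By Lemma \ref{lem:max}, a feasible subset of $U$ has $O(1)$ senders in any ball of radius $\ell$. It therefore has $O((\rho_k/\ell)^D)$ links in $U_k$, and
\[
a^*_{U_k}(v)\lesssim(\ell_v/\ell)^D\,2^{-k(\alpha-D)} .
\]
Summing over $k$ and using (\ref{eq:ratio}) gives $a^*_U(v)\lesssim(hB^\omega)^{1/\omega}\le hB$. So (\ref{eq:exc}) is again $O(\eps B)$. Since $\ell_v/\ell\le\Delta$, the same estimate and (\ref{eq:mean}) show that the sets $U_k$ with $k>DK/(\alpha-D)$ contribute $O(\eps)$ in total.

It remains to show that the regularly open links in each of the other $O(K)$ sets $U_k$ contribute $O(\eps B)$. Let $\delta=B^{-1/D}$. Partition $U_k$ into $O(B)$ cells, each with its senders in a ball of radius $\delta\rho_k$. Apply Lemma \ref{lem:nearfar} at the center $x$ of such a ball. The links of the cell near $x$ contribute $O(\eps)$. Let $S$ be a nonempty feasible set of links of the cell far from $x$. Then $\delta\rho_k>\ell$, so
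\[
|S|\,(2\delta\rho_k)^{-\alpha}\le\Phi_S(x,\ell)\lesssim\ell^{-\alpha}/h .
\]
By (\ref{eq:ratio}),
\[
a_S(v)\lesssim2^{-k\alpha}|S|\lesssim\delta^\alpha(\ell_v/\ell)^\alpha/h\lesssim\delta^\alpha B^\omega=1 .
\]
By (\ref{eq:mean}), the far links of the cell also contribute $O(\eps)$. Summing over the cells completes the proof.
\end{proof}

We can now prove that \alg{Echo} is stable.

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
By (\ref{eq:params}), $\gamma=\kappa^2/(16qBK^2)$. It thus suffices to prove stability on $\gamma\Lambda$ for some constant $\kappa$.

Fix a link $v$ with $m_v>0$, of class $i_v$, and let $j=j_v$. Let $Y$ be the affectance on $v$ of all active links of class at least $i_v$. These links have length at least $\ell_v/2$. By Lemma \ref{lem:max} and (\ref{eq:smooth}), any feasible set of them has affectance $O(1)$ on $v$. Even if all of them are open, (\ref{eq:load}) bounds the expectation of $Y$ over the coins by $O(\kappa)$.

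For $i<i_v$, the variable $Y_i$ of Lemma \ref{lem:class} depends only on digit $i$ of the counters and on the coins. It is therefore independent of the event that $v$ is open. Let $F$ be the event that the other active links with $j_u=j$ block $v$. On $F$ we have $Y+\sum_{i<i_v}\min\{1,Y_i\}\ge1$. By Markov's inequality,
\[
\Pr(F\mid v\text{ is open})\lesssim\kappa+K\cdot\eps BK=2\kappa .
\]
Fix $\kappa$ so that this probability is at most $1/2$. Using (\ref{eq:open}) and discarding all pilot rounds, $v$ makes a successful data transmission in our random round with probability at least
\[
\frac{\kappa m_v}\gamma\Big(\frac\eps4-\zeta\Big)\ge\frac{\kappa\eps}{8\gamma}\,m_v=2qm_v .
\]

Divide the time after $t_0$ into periods of $M$ rounds. In period $k$, let $A_k$ be the number of arrivals at $v$. Let $Z_k$ be the number of its successful data transmissions, counting those that carry a dummy packet because the queue is empty. After $t_0$, transmissions depend only on the counters and on fresh coins. So $(A_k)$ and $(Z_k)$ are independent i.i.d.\ sequences with finite variance, and $\Ex Z_k\ge2\,\Ex A_k>0$. The queue lengths at the starts of the periods satisfy
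\[
Q_{k+1}\le\max\{Q_k-Z_k,0\}+A_k .
\]
Thus $\max\{Q_k-Z_k,0\}$ is dominated by a reflected random walk whose increments have negative mean and finite variance. Such a walk has bounded expectation \cite[Ch.~X]{Asmussen}. The expected number of arrivals before $t_0$, or within one period, is finite. Hence $\sup_t\Ex\,Q_v(t)<\infty$.
\end{proof}

Since $E_q\asymp q^2$, Theorems \ref{th:main} and \ref{th:free} tell us how long the common clock must be for the loss to be only polylogarithmic.

\begin{corollary}
Consider uniform power in either setting, with $q\le\log\Delta$ and $\Delta\to\infty$. An efficiency ratio of $1/(\log\Delta)^{O(1)}$ is achievable if and only if $q=\Omega\big(\sqrt{\log\Delta/\log\log\Delta}\big)$. Feedback-free algorithms need $q=\Omega(\log\Delta/\log\log\Delta)$.
\end{corollary}

\noindent\textbf{Remark:}
\alg{Echo} relies on an exact SINR threshold and on a network that eventually stops changing. Its period $M$ is at least exponential in the number of links, and our queue bound depends on the network, the identifiers and the wake-up rounds. We do not know whether link partitioning can be beaten by a polynomial factor with queues of polynomial size. The logarithmic gap in Theorem \ref{th:main} and the exponent for non-uniform powers with $q\ge2$ are also left open.

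\end{document}
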